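# The Exact Exponent of the F-Condition Number in Low-Rank MDPs without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning with large action spaces and a finite value class that contains $Q_\star$ and has optimal F-condition number at most $d$ at every state. Under Bellman completeness and low Bellman rank, F-design is known to give PAC regret of order $\sqrt{d/T}$ after $T$ episodes. We determine the best possible replacement for this bound when completeness is dropped. For horizon $H\ge2$, transition rank $k\ge2$, $d$ above an absolute constant and $T\ge d^\alpha$, the minimax PAC regret is $\sqrt{d^\alpha/T}$, where

$$\alpha=\frac k2-\Big(\frac k2-1\Big)\Big(\frac k{k+2}\Big)^{H-1}.$$

The upper and lower bounds match up to logarithms of $T$ and of the class size, and factors depending only on $k$ and $H$. Thus the linear dependence on $d$ survives exactly when the rank is at most two. If only the Bellman rank is bounded, the exponent is $H$. We also find the exact exponent when the F-condition number grows polynomially as its regularizer shrinks. In that case, dropping completeness changes the rate in $T$ whenever $k\ge3$.

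## 1. Introduction

When a learner cannot try every action, it needs a small set of experiments from which the remaining action values can be inferred. For linear classes, G-optimal design supplies such a set (Kiefer & Wolfowitz, 1960). Agarwal et al. (2024) introduced the F-design to play this role for arbitrary classes. Its quality is measured by the F-condition number, which bounds the ratio between the worst squared error and the average squared error under the design.

Their most developed application is model-free reinforcement learning (RL). There, the F-condition number $d$ replaces the number of actions, and the sample complexity is linear in $d$. The result needs Bellman completeness, and the authors ask whether this assumption can be eliminated. With finitely many actions, the bound that is linear in the number of actions does not need it (Jiang et al., 2017).

Without completeness, the design controls differences of value functions but not Bellman errors. Estimation errors can then be amplified at every step, as they are for linear $Q_\star$ in unstructured MDPs (Weisz et al., 2021). What is unclear is how much of this amplification survives when the dynamics have low rank. Appendix A discusses this and other related work.

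We show that the amplification survives in a discounted form. With transition rank $k$, each additional step changes the exponent of $d$ from $\alpha$ to $\frac k{k+2}(1+\alpha)$. Our contributions, summarized in Table 1, are as follows.

- We prove a **lower bound** with this exponent (Theorem 4.1). It holds with $k$ states per step, known deterministic transitions, Bellman rank one at each step, and a generative model.
- We give an **algorithm with the same exponent** (Theorem 5.1). It works online, with unknown transition features and arbitrary state and action spaces. For fixed rank, its sample complexity is polynomial in $d$, $H$ and $\log|\mathcal F|$. It is not computationally efficient.
- Both results cover **regularized F-condition numbers** of size $d\epsilon_0^{-p}$ with $0\le p<1$, the form that arises for smooth classes.
- Under the assumptions of Agarwal et al. (2024, Theorem 5.7) with **only completeness removed**, the worst-case dependence on large $d$ is $\Theta(d)^H$ (Theorem 5.3).

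| Assumptions besides realizability and the design bound | Power of $d$ in the sample complexity ($p=0$) | Rate of the PAC regret in $T$ |
|---|---|---|
| Completeness and low Bellman rank (Agarwal et al., 2024) | $1$ | $T^{-(1-p)/2}$ |
| Transition rank at most $2$ | $1$ | $T^{-(1-p)/2}$ |
| Transition rank $k\ge2$ | $\frac k2-(\frac k2-1)(\frac k{k+2})^{H-1}$ | $T^{-(1-p\alpha)/2}$, with $\alpha$ from (2) |
| Limit of the previous row as $H\to\infty$ | $k/2$ | $T^{-(1-p)/(2+(k-2)p)}$ |
| Low Bellman rank alone | $H$ | $T^{-1/2}$ (for $p=0$) |

*Table 1.* Logarithms and factors depending only on the rank and horizon are omitted. The first row is an earlier upper bound. For $p>0$ it follows from Proposition F.9 of that paper with $\epsilon_0=1/T$. The other rows rest on matching upper and lower bounds proved here.

## 2. Preliminaries

**Episodic MDPs.** An episode starts from a state $z^1$ drawn from a fixed distribution. At step $h\in[H]$ the learner plays $a^h$, receives $r^h\ge0$, and moves to $z^{h+1}\sim P^h(\cdot|z^h,a^h)$. The total reward is at most $1$. Let $J(\pi)$ be the expected total reward of $\pi$. After $T$ episodes the learner outputs a policy $\hat\pi$, whose *PAC regret* is $\mathsf{Reg}(\hat\pi)=J(\pi_\star)-J(\hat\pi)$.

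The learner is given a finite class $\mathcal F=\mathcal F^1\times\dots\times\mathcal F^H$ of $[0,1]$-valued functions. For $f\in\mathcal F$, let $\pi_f$ be its greedy policy and $v_f^h(z)=\max_af^h(z,a)$, with $v_f^{H+1}=0$. Define

$$\ell^h_f=f^h(z^h,a^h)-r^h-v_f^{h+1}(z^{h+1}),\qquad \mathcal E^h(f,z,a)=\mathbb E[\ell_f^h\mid z^h=z,a^h=a].$$

The Bellman error $\mathcal E^h$ vanishes for $f=Q_\star$. The *Bellman rank* at step $h$ is the rank of the matrix with entries $\mathbb E_{\pi_{f'}}\mathcal E^h(f,z^h,\pi_f(z^h))$, indexed by $f,f'\in\mathcal F$.

**F-condition number.** Let $\mathcal F_z^h=\{f^h(z,\cdot):f\in\mathcal F\}$. For $\epsilon_0\ge0$, and with $0/0=0$, Agarwal et al. (2024) define

$$\mathcal V^*(\mathcal F_z^h;\epsilon_0)=\min_\rho\ \max_{g\in\mathcal F_z^h-\mathcal F_z^h}\ \frac{\|g\|_\infty^2}{\epsilon_0+\mathbb E_{a\sim\rho}\,g(a)^2}.$$

A minimizing distribution $\rho$ over actions is an optimal F-design. We assume that the extrema over actions and designs are attained, measurably in $z$. This is automatic for finite spaces.

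**Assumption 2.1** (Realizability). $Q_\star\in\mathcal F$.

**Assumption 2.2** (Design). For some $d\ge1$ and $p\in[0,1)$, we have $\mathcal V^*(\mathcal F_z^h;\epsilon_0)\le d\epsilon_0^{-p}$ for all $h$, $z$ and $\epsilon_0>0$.

The condition $\mathcal V^*(\mathcal F_z^h;0)\le d$ implies the case $p=0$. Subclasses of $\beta$-Hölder functions of an $m$-dimensional action have $p=m/(2\beta+m)$ (Agarwal et al., 2024, Example 2).

**Assumption 2.3** (Transition rank $k$). For each $h<H$ there are a bounded map $\phi^h$ into $\mathbb R^k$ and a vector $\mu^{h+1}$ of $k$ finite signed measures such that $P^h(\cdot|z,a)=\langle\phi^h(z,a),\mu^{h+1}(\cdot)\rangle$. Neither is known to the learner.

**Notation.** Throughout, $k,H\ge2$. Rank one is a special case of rank two. We write $x_+=\max\{x,0\}$, and $C$ denotes an absolute constant. The policy $\pi\circ_h\pi'$ follows $\pi$ before step $h$ and $\pi'$ from step $h$ on.

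## 3. The Exponent

### 3.1. Definition

Set $\alpha_H=1$ and, for $h<H$,

$$\alpha_h=\frac{k\,\big(1+(1-p)\alpha_{h+1}\big)}{k+2(1-p)}.\tag{1}$$

Our exponent is $\alpha=\alpha_1$. In closed form,

$$\alpha=\alpha_\infty-(\alpha_\infty-1)q^{H-1},\qquad \alpha_\infty=\frac k{2+(k-2)p},\qquad q=\frac{k(1-p)}{k+2(1-p)}.\tag{2}$$

Both of our bounds use the following schedule.

**Lemma 3.1.** *We have $1\le\alpha\le\min\{k/2,H\}$ and $p\alpha<1$. If $p=0$, then $\alpha\ge kH/(k+2H)$. For $D\ge1$, let $N_h=D^{\alpha_h}$ and $m_h=D^{(\alpha_h-1)/(1-p)}$. Both sequences are non-increasing, $N_H=D$, $m_H=1$, and*

$$N_h=Dm_h^{1-p}\quad(h\le H),\qquad N_h=(N_{h+1}/m_h)^{k/2}\quad(h<H).\tag{3}$$

*Moreover, $d_h:=N_h/m_h\ge N_1^{2/k}$ for every $h$.*

Informally, (3) balances three quantities, with $D\approx dT^p$. Suppose that values at step $h+1$ are known to accuracy $\sqrt{N_{h+1}/T}$.

1. The remaining uncertainty affects step $h$ through a vector in $\mathbb R^k$. Covering its range at resolution $\sqrt{m_h/T}$ takes $(N_{h+1}/m_h)^{k/2}$ cells.
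2. Within one cell, the design determines all action values to accuracy $\sqrt{Dm_h^{1-p}/T}$.
3. Choosing among the greedy policies of $N_h$ cells is a bandit problem with error $\sqrt{N_h/T}$.

### 3.2. Examples

**Example 1** (Rank two). If $k=2$, then $\alpha=1$ for every $H$ and $p$. If $k\ge3$, then $\alpha>1$ already at $H=2$. For instance, $k=3$, $H=2$ and $p=0$ give $\alpha=6/5$.

**Example 2** (Large rank or horizon). Let $p=0$. Then $\alpha\to H$ as $k\to\infty$, and $\alpha\to k/2$ as $H\to\infty$. In every case $\alpha\ge\min\{k,H\}/3$.

## 4. Lower Bound

A generative model returns a reward and a next state for any requested step, state and action. With $HT$ queries it can simulate $T$ episodes.

**Theorem 4.1.** *Let $T\ge2$, $d\ge1$, $p\in[0,1)$ and $dT^p>6000$. There are a class $\mathcal F$ with $\log|\mathcal F|\le H^2\log(2T)$ and a family of MDPs satisfying Assumptions 2.1–2.3 such that:*

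1. *The MDPs share the same deterministic transitions, on $k$ states per step, and have Bellman rank at most one at each step.*
2. *If $p=0$, then $\mathcal V^*(\mathcal F_z^h;0)\le d$ for all $h,z$.*
3. *Every learner that knows $\mathcal F$ and the family, and makes at most $HT$ queries to a generative model, has on some member*

$$\mathbb E\,\mathsf{Reg}(\hat\pi)\ge\frac1{75H^{3/2}}\min\bigg\{1,\sqrt{\frac{(dT^p/6000)^\alpha}T}\bigg\}.$$

For example, take $p=0$, $d=12000$ and $k=H$. The regret then remains $\Omega(H^{-3/2})$ for $2^{H/3}$ episodes, although the F-condition number is constant and there are only $H$ states per step.

The construction builds on the cheating code of Jun & Zhang (2020), in which a few informative actions spell out the index of the best arm. We store each step's code in the optimal values of the next step's $k$ states. To read it, the learner must first find a hidden arm at that step, whose index is in turn stored one step later. Each code also contains a contracted copy of the preceding one, which keeps the F-condition number small for all pairs of hypotheses. Appendix D gives the construction and the proof.

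## 5. Upper Bounds

### 5.1. Low-Rank Transitions

The algorithm builds a short list of candidate functions at each step and uses their greedy policies in place of actions. A failure to keep the list short is used to discover a new roll-in distribution.

**Weighted roll-ins.** A weighted roll-in $\lambda=(\pi,j,u)$ consists of a Markov policy, an index $j\in\{0,\dots,H-1\}$, and a non-negative weight $u=u(z^j,a^j)$. When $j=0$, we set $u\equiv1$. We call $\lambda$ *active* at step $h$ if $j<h$. In that case we write $\lambda[b]=\mathbb E_\pi[u\,b(z^h)]$ for a function $b$ of the state at step $h$.

**Parameters.** Given $T$ and $\delta$, let $L$ be the smallest odd integer that is at least $8\ln(T|\mathcal F|^3/\delta)$. Set

$$M=\lceil Hk\log_3(k^2T)\rceil+1,\qquad n=\Big\lfloor\frac T{24HM^2L}\Big\rfloor,\qquad\eta=n^{-1/2},\qquad B=216H\sqrt k.$$

Take $N_h,m_h$ from Lemma 3.1 with $D=B^2dn^p$, and put

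$$s_h=B\eta\sqrt{m_h},\qquad\tau_h=12\eta\sqrt{N_h},\qquad\Delta_h=3\sqrt k\sum_{l\ge h}\tau_l.$$

Let $\rho$ be the policy that plays an optimal F-design for $\mathcal F_z^h$ with $\epsilon_0=s_h^2$. An *estimate at size $m$* is the median of $L$ sample means, each computed from $4m$ fresh episodes. The size is $n$ unless stated otherwise. Quantities estimated together under one policy share their episodes.

**Algorithm 1** (F-design with candidate lists).

Initialize $\Psi=\{(\rho,0,1)\}$. Repeat the following round, halting with an arbitrary policy if the budget of $T$ episodes would be exceeded.

Set $\mathcal G=\mathcal F$. For $h=H,\dots,1$, perform Steps 1–3, with $\lambda=(\pi,j,u)$ ranging over the members of $\Psi$ active at $h$.

1. **Design test.** For each $\lambda$, run $\pi\circ_h\rho$ to estimate the mean of $(f^h-g^h)_+^2(z^h,a^h)$ for all $f,g\in\mathcal F$. Let $\hat\sigma_\lambda(f,g)$ be $\eta$ plus the square root of the estimate, and set
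$$u_{\lambda,f,g}=(f^h-g^h)_+/\hat\sigma_\lambda(f,g).$$
With fresh episodes of the same policy, estimate the mean of $u_{\lambda,f,g}(z^h,a^h)\,\ell_{f'}^h$ for all $f,g,f'\in\mathcal F$. Remove $f'$ from $\mathcal G$ if one of its estimates exceeds $2\eta$ in absolute value.

2. **Diameter test.** If $h<H$ and $\hat\sigma_\lambda(f,g)>\Delta_{h+1}+12\eta$ for some $\lambda$ and some $f,g\in\mathcal G$, add
$$\big((\pi\circ_h\rho)\circ_{h+1}\tilde\pi_f,\ h,\ u_{\lambda,f,g}\big)$$
to $\Psi$ and start a new round. Here $\tilde\pi_f$ was defined at the later steps by Step 3.

3. **List test.** Let $\hat d(f,g)=\max_\lambda\max\{\hat\sigma_\lambda(f,g),\hat\sigma_\lambda(g,f)\}$. Choose a maximal set $\mathcal L_h\subseteq\mathcal G$ whose distinct members satisfy $\hat d>s_h$. For each $f\in\mathcal G$, choose $g\in\mathcal L_h$ with $\hat d(f,g)\le s_h$ and set $\tilde\pi_f^h=\pi_g^h$. For each $\lambda$ and $g\in\mathcal L_h$, run $\pi\circ_h\pi_g$ to estimate the mean of $u\,\ell_f^h$ for all $f$, at size $\lceil n/N_h\rceil$. Remove $f$ from $\mathcal G$ if one of its estimates exceeds $2\eta\sqrt{N_h}$ in absolute value.

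After $h=1$, finish the round as follows.

4. **Optimism test.** Estimate $\mathbb E\,v_f^1(z^1)$ for all $f\in\mathcal G$, and let $f$ have the largest estimate $\hat V$. Compute an estimate $\hat J$ of $J(\tilde\pi_f)$. If $\hat V-\hat J\le\Delta_1+2\eta$, return $\tilde\pi_f$. Otherwise add $(\tilde\pi_f,0,1)$ to $\Psi$.

**Theorem 5.1.** *Under Assumptions 2.1–2.3, for $T\ge2$ and $\delta\in(0,1)$, Algorithm 1 uses at most $T$ episodes and, with probability at least $1-\delta$, returns a policy with*

$$\mathsf{Reg}(\hat\pi)\le C\log(kT)\sqrt{\frac{H^5k^3\,\big(CH^2k\,dT^p\big)^\alpha\,\log(|\mathcal F|T/\delta)}T}.$$

Since $\alpha\le k/2$, the bound is polynomial in $H$ at any fixed rank. Taking $\delta=1/T$ and combining with Theorem 4.1 gives the minimax rate.

**Corollary 5.2.** *Suppose that $T\ge2$, $dT^p>6000$ and $(dT^p)^\alpha\le T$. Over all instances satisfying Assumptions 2.1–2.3 and $\log|\mathcal F|\le H^2\log(2T)$, the minimax expected PAC regret is*

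$$\sqrt{(dT^p)^\alpha/T},$$

*up to powers of $\log T$ and factors depending only on $k$ and $H$. The same rate holds with a generative model.*

### 5.2. Bellman Rank Alone

Low Bellman rank does not give the discount that low transition rank gives. The next result shows that the exponent is the same with Bellman rank one at each step as with no rank assumption at all.

**Theorem 5.3.** *Let $T\ge2$ and $d\ge1$. Consider instances with $Q_\star\in\mathcal F$ and $\mathcal V^*(\mathcal F_z^h;0)\le d$ for all $h,z$.*

1. *With no rank assumption, some learner achieves $\mathsf{Reg}(\hat\pi)\le CH\sqrt{(2d)^H\log(|\mathcal F|T/\delta)/T}$ with probability at least $1-\delta$.*
2. *If $d>6000$, every learner has*
$$\mathbb E\,\mathsf{Reg}(\hat\pi)\ge\frac1{110H^{3/2}}\min\Big\{1,\sqrt{(d/6000)^H/T}\Big\}$$
*on some such instance with Bellman rank at most one at each step and $\log|\mathcal F|\le H^2\log(2T)$.*

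## 6. Discussion

Corollary 5.2 and Theorem 5.3 identify how far the RL guarantee for F-design extends without completeness. Three questions remain.

**The base of the power.** Theorems 4.1 and 5.1 have the same exponent, but their bases differ by a factor of order $H^2k$. We do not know which base is correct when $d$ is small relative to $H$ and $k$. We also do not determine the optimal dependence on $\log|\mathcal F|$.

**Particular classes.** The lower bound concerns the worst class with a given F-condition number. A specific family, such as Hölder functions, may have additional structure that permits a smaller exponent.

**Computation.** Algorithm 1 enumerates $\mathcal F$ and assumes access to optimal designs. An oracle-efficient algorithm with the same exponent would be of interest.

## References

Agarwal, A. and Zhang, T. Non-linear reinforcement learning in large action spaces: Structural conditions and sample-efficiency of posterior sampling. arXiv:2203.08248, 2022.

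Agarwal, A., Qian, J., Rakhlin, A., and Zhang, T. The non-linear F-design and applications to interactive learning. *ICML*, 2024.

Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114, 2008.

Bennett, A., Kallus, N., and Oprescu, M. Low-rank MDPs with continuous action spaces. *AISTATS*, 2024.

Dann, C., Mansour, Y., Mohri, M., Sekhari, A., and Sridharan, K. Agnostic reinforcement learning with low-rank MDPs and rich observations. arXiv:2106.11519, 2021.

Du, S., Kakade, S., Wang, R., and Yang, L. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

Du, S., Kakade, S., Lee, J., Lovett, S., Mahajan, G., Sun, W., and Wang, R. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.

Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., and Schapire, R. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

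Jun, K.-S. and Zhang, C. Crush optimism with pessimism: Structured bandits beyond asymptotic optimality. *NeurIPS*, 2020.

Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

Krishnamurthy, A., Agarwal, A., and Langford, J. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.

Nemirovsky, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Qin, H. and Zhang, C. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.

Wang, Y., Wang, R., and Kakade, S. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. arXiv:2103.12690, 2021.

Weisz, G., Amortila, P., and Szepesvári, C. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

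Xie, T. and Jiang, N. $Q^*$ approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*, 2020.

Zanette, A. and Wainwright, M. Bellman residual orthogonalization for offline reinforcement learning. *NeurIPS*, 2022.

## A. Related Works

**Design and Large Action Spaces.** Agarwal & Zhang (2022) handle linearly embeddable Bellman errors under completeness. Agarwal et al. (2024) replace the linear structure by F-design and pose the question studied here. Qin & Zhang (2026) develop a variant of F-design for contextual bandits, where no Bellman backups arise. Bennett et al. (2024) treat low-rank MDPs with continuous actions using a realizable class of smooth transition models, which we do not assume.

**Lower Bounds under Realizability.** The closest lower bound is that of Weisz et al. (2021) for $d$-dimensional linear $Q_\star$. It builds on Du et al. (2020) and was extended by Wang et al. (2021). The idea of shrinking the signal from one step to the next comes from this line of work. The lower bound of Weisz et al. has exponent below $H/2$ in $d$, while their upper bound is $\widetilde O(H^5d^{H+1}/\epsilon^2)$. Part 1 of Theorem 5.3 is a non-linear counterpart of that upper bound.

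These constructions use exponentially many states, and they cannot have low transition rank. For a globally linear class, rank-$k$ transitions make the Bellman error linear in $d+k$ features, so the problem has polynomial sample complexity by Du et al. (2021). Theorem 4.1 shows that a bounded F-condition number does not offer the same protection.

**Exponential Dependence on the Rank.** Dann et al. (2021) prove an upper bound $\widetilde O(H^{4k}|\mathcal A|^{3k}\log|\Pi|/\epsilon^2)$ and a lower bound $(H/k)^{\Omega(k)}/\epsilon^2$ for policy search in low-rank MDPs. Their setting has finitely many actions and no value class. To our knowledge, neither the exponent (2) nor the threshold at rank two has appeared before.

**Algorithmic Ingredients.** Optimistic elimination and the ellipsoid argument come from Jiang et al. (2017). Using disagreement among surviving value functions to trigger exploration goes back to Krishnamurthy et al. (2016). Testing Bellman residuals against a family of weights is used by Xie & Jiang (2020) and Zanette & Wainwright (2022). What we add is the $k$-dimensional packing bound for the survivors, the use of the resulting lists as actions, and the schedule (3).

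## B. Technical Tools

The first lemma is the standard median-of-means guarantee (Nemirovsky & Yudin, 1983).

**Lemma B.1.** *An estimate $\hat X$ at size $m$ satisfies $|\hat X-\mathbb EX|\le\sqrt{\mathbb EX^2/m}$ with probability at least $1-e^{-L/8}$.*

**Proof.** By Chebyshev's inequality, each sample mean violates the bound with probability at most $1/4$. By Hoeffding's inequality, at least half of them violate it with probability at most $e^{-L/8}$. □

**Lemma B.2.** *(a) For every integer $N\ge1$, the cube $[0,5N^{1/k}]^k$ contains $N$ points at pairwise Euclidean distance at least $\sqrt k$.*

*(b) In any seminorm on $\mathbb R^k$, a set of diameter at most $R$ with pairwise distances greater than $t>0$ has at most $\max\{1,3R/t\}^k$ points.*

**Proof.** (a) A ball of radius $\sqrt k$ has volume $(\pi k)^{k/2}/\Gamma(k/2+1)\le(2\pi e)^{k/2}<5^k$. Fewer than $N$ such balls cannot cover the cube, so the points can be chosen greedily.

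(b) If there are two points, then $R>t$. Pass to the quotient by the null space of the seminorm. The balls of radius $t/2$ around the points are disjoint and lie in a ball of radius $R+t/2$. Their number is therefore at most $(1+2R/t)^k\le(3R/t)^k$. □

The next lemma is a form of the ellipsoid argument of Jiang et al. (2017). We remove norm assumptions with a barycentric spanner (Awerbuch & Kleinberg, 2008).

**Lemma B.3.** *Let $\tau>0$, and let $x_t,y_t\in\mathbb R^k$ for $t\in[S]$, where $S\ge1$. Suppose that $|\langle x_s,y_t\rangle|\le2$ for all $s,t$, and that*

$$\langle x_t,y_t\rangle>3\sqrt k\,\tau,\qquad|\langle x_s,y_t\rangle|\le\tau\quad(s<t).$$

*Then $S\le k\log_3(4k^2/\tau^2)$.*

**Proof.** Project onto the span of the $y_t$, which has dimension $k'\le k$. Choose a basis among the $y_t$ with the largest absolute determinant. Write each $y_t$ in this basis and each $x_s$ in the dual basis. Cramer's rule gives $\|y_t\|_\infty\le1$, and the hypothesis gives $\|x_s\|_\infty\le2$.

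Set $A_0=I/k$ and $A_t=(1-\frac1k)A_{t-1}+\frac1kx_tx_t^\top/\tau^2$. The matrix $A_{t-1}$ is a convex combination of matrices whose quadratic forms at $y_t$ are at most one. Hence $y_t^\top A_{t-1}y_t\le1$, and Cauchy–Schwarz gives $x_t^\top A_{t-1}^{-1}x_t>9k\tau^2$. By the matrix determinant lemma,

$$\frac{\det A_t}{\det A_{t-1}}\ge\Big(1-\frac1k\Big)^{k'-1}\frac{x_t^\top A_{t-1}^{-1}x_t}{k\tau^2}>\frac9e>3.$$

Since $3\sqrt k\,\tau<2$, we also have $A_S\preceq(4k/\tau^2)I$. Thus $3^S\le(4k^2/\tau^2)^k$. □

## C. Proofs from Section 3

**Proof of Lemma 3.1.** The affine map (1) has slope $q\in(0,1)$ and fixed point $\alpha_\infty\in[1,k/2]$. Therefore $\alpha_h=\alpha_\infty-(\alpha_\infty-1)q^{H-h}$. This proves (2), the monotonicity claims, and $1\le\alpha\le k/2$. The bound $\alpha_h\le1+\alpha_{h+1}$ gives $\alpha\le H$. Also $p\alpha\le p\alpha_\infty<1$.

If $p=0$, then $k/2-1\le qk/2$ and $q^H\le(1+2H/k)^{-1}$. Hence $\alpha\ge\frac k2(1-q^H)\ge kH/(k+2H)$.

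The first identity in (3) is the definition of $m_h$. The second says that $\frac{\alpha_h-1}{1-p}+\frac{2\alpha_h}k=\alpha_{h+1}$, which is (1). Finally, $d_h=Dm_h^{-p}$ is non-decreasing in $h$, and $d_1=N_1^{1+2/k}/N_2\ge N_1^{2/k}$. □

## D. Proofs from Section 4

We prove Theorem 4.1. Let $D=\min\{dT^p/6000,\ T^{1/\alpha}\}>1$, and take $N_h,m_h,d_h$ from Lemma 3.1. Then $N_1\le T$. Put

$$n_h=\lceil N_h\rceil\in[2,2N_h],\qquad\gamma_h=\frac1{24}\sqrt{\frac{N_h}{HT}},\qquad\kappa_h=\frac{\gamma_{h+1}}{6n_h^{1/k}}\quad(h<H).$$

For $y\in\mathbb R^k$, write $|y|=\|y\|_2/\sqrt k$. By (3) and $k\ge2$,

$$\gamma_h^2/\kappa_h^2=36\,n_h^{2/k}N_h/N_{h+1}\le72d_h.\tag{4}$$

### D.1. The Construction

By Lemma B.2(a), choose codewords $c_h(1),\dots,c_h(n_h)\in[0,5n_h^{1/k}]^k$ with pairwise $|\cdot|$-distance at least one. An instance is indexed by $\theta\in\prod_h[n_h]$. Define vectors $x_h=x_h(\theta)\in\mathbb R^k$ by $x_1=x_{H+1}=0$ and

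$$x_{h+1}=\kappa_h\Big(c_h(\theta_h)+\frac{x_h}{2\gamma_h}\Big)\qquad(h<H).$$

Induction gives $x_h\in[0,\gamma_h]^k$ for $h\le H$.

The states at each step are $1,\dots,k$, and episodes start in state $1$. Step $h$ has *arms* $a_1,\dots,a_{n_h}$, all of which lead to state $1$. For $h<H$, it also has actions $b_1,\dots,b_k$, where $b_l$ leads to state $l$. Assumption 2.3 is immediate.

The reward in state $i$ at step $h$ is $H^{-1}\mathrm{Bernoulli}(\frac12+\xi)$, where

$$\xi=\begin{cases}2\gamma_h+x_h(i)-x_{h+1}(1)&\text{for the arm }a_{\theta_h},\\0&\text{for all other actions.}\end{cases}$$

The $\gamma_h$ are non-increasing, so $\xi\in[\gamma_h,3\gamma_h]\subset[0,1/8]$ on the arm $a_{\theta_h}$.

Let $o_h=\sum_{l=h}^H(\frac12+2\gamma_l)$. Backward induction shows that the optimal value of state $i$ at step $h$ is $(o_h+x_h(i))/H$, and that the optimal action values satisfy

$$HQ_\theta^h(i,a)=\frac12+o_{h+1}+\begin{cases}2\gamma_h+x_h(i)&a=a_{\theta_h},\\x_{h+1}(1)&a\text{ is another arm},\\x_{h+1}(l)&a=b_l.\end{cases}\tag{5}$$

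Indeed, the first case exceeds the other two by at least $\gamma_h$, so $a_{\theta_h}$ is the unique optimal action in every state.

Let $\mathcal F^h=\{Q_\theta^h\}_\theta$. Realizability holds, and $|\mathcal F|\le(2T)^{H^2}$. Every greedy policy plays only arms and therefore stays in state $1$. Hence the Bellman rank is at most one at each step.

### D.2. The F-Condition Number

Fix $\theta,\theta'$, a step $h$ and a state $i$. Put $g=H(Q_\theta^h-Q_{\theta'}^h)(i,\cdot)$ and $y_l=x_l(\theta)-x_l(\theta')$. By (5), $\|g\|_\infty\le3\gamma_h$.

For $l<H$, the recursion gives two possibilities:

- If $\theta_l\ne\theta_l'$, then $|y_{l+1}|\ge\kappa_l/2$ and $\|y_{l+1}\|_\infty\le\gamma_{l+1}=6n_l^{1/k}\kappa_l$.
- If $\theta_l=\theta_l'$, then $y_{l+1}=\kappa_ly_l/(2\gamma_l)$.

Starting from $y_1=0$, induction and Lemma 3.1 now give, for every $l\le H$,

$$\|y_l\|_\infty^2\le144\,n_1^{2/k}|y_l|^2\le288\,d_h|y_l|^2.\tag{6}$$

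Suppose that $h<H$. Let $\rho$ be the equal mixture of the point mass at $b_i$ and the uniform distribution on $b_1,\dots,b_k$. Then

$$\mathbb E_\rho g^2=\tfrac12y_{h+1}(i)^2+\tfrac12|y_{h+1}|^2.$$

If $\theta_h\ne\theta_h'$, then (4) gives

$$\frac{\|g\|_\infty^2}{\mathbb E_\rho g^2}\le\frac{9\gamma_h^2}{\kappa_h^2/8}\le5184\,d_h.$$

If $\theta_h=\theta_h'$, then $g(a_{\theta_h})=y_h(i)=2\gamma_hy_{h+1}(i)/\kappa_h$. By (4), its square is at most $576\,d_h\mathbb E_\rho g^2$. Every other value of $g$ is a coordinate of $y_{h+1}$, and (6) gives the same bound for it.

At $h=H$, the uniform design gives a ratio of at most $n_H\le2d_H$. We conclude that, for all $h$ and $i$,

$$\mathcal V^*(\mathcal F_i^h;0)\le6000\,d_h.$$

For $p=0$ we have $d_h=D$, which proves part 2 of the theorem. For general $p$, we also have $\mathcal V^*(\mathcal F_i^h;\epsilon_0)\le9\gamma_h^2/\epsilon_0\le N_h/(T\epsilon_0)$. Taking a weighted geometric mean of the two bounds and using (3),

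$$\mathcal V^*(\mathcal F_i^h;\epsilon_0)\le\Big(\frac{6000N_h}{m_h}\Big)^{1-p}\Big(\frac{N_h}{T\epsilon_0}\Big)^p\le\frac{6000D}{(T\epsilon_0)^p}\le d\epsilon_0^{-p}.$$

This verifies Assumption 2.2.

### D.3. Indistinguishability

Fix a learner, and let $\hat a$ be a draw of the first action of its output policy. Let $\mathbb P_\theta$ be the joint law of the interaction and $\hat a$ in instance $\theta$. Let $\mathbb P_0$ be their law in the reference MDP with $\xi\equiv0$. Write $T_{h,j}$ for the number of queries to arm $a_j$ at step $h$, summed over states.

For $0\le\xi\le1/8$, the divergence from $\mathrm{Bernoulli}(\frac12)$ to $\mathrm{Bernoulli}(\frac12+\xi)$ is $-\frac12\ln(1-4\xi^2)\le4\xi^2$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\sum_h36\gamma_h^2\,\mathbb E_0T_{h,\theta_h}.$$

Averaging over a uniform $\theta$, the right side is at most

$$\sum_h\frac{36\gamma_h^2}{n_h}\sum_j\mathbb E_0T_{h,j}\le\frac{36}{576HT}\cdot HT=\frac1{16}.$$

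By the inequalities of Pinsker and Jensen, the average of $\mathbb P_\theta(\hat a=a_{\theta_1})$ is at most $1/n_1+\sqrt{1/32}<0.68$. By (5), any other first action loses at least $\gamma_1/H$. Some $\theta$ therefore has expected regret at least

$$\frac{0.32\,\gamma_1}H=\frac1{75H^{3/2}}\sqrt{\frac{D^\alpha}T}.$$

Substituting $D$ proves Theorem 4.1. □

## E. Proofs from Section 5

If $n=0$ or $N_1>n$, the bound of Theorem 5.1 exceeds one for a suitable $C$, and any policy may be returned. We therefore assume $N_1\le n$.

Algorithm 1 draws at most $T$ batches of episodes. Each batch estimates at most $|\mathcal F|^3$ quantities, all fixed before the batch is drawn. By Lemma B.1 and a union bound, all estimates satisfy that lemma's inequality with probability at least $1-\delta$. We work on this event.

### E.1. The Design Test

Fix a round, a step $h$ and an active $\lambda=(\pi,j,u)$. Write $\mathbb E^\lambda$ for expectation under $\pi\circ_h\rho$, and let

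$$\sigma_\lambda(f,g)^2=\mathbb E^\lambda(f^h-g^h)_+^2.$$

The variable being averaged lies in $[0,1]$, so the estimate of $\sigma_\lambda^2$ has error at most $\eta\sigma_\lambda$. Its square root is thus within $\eta$ of $\sigma_\lambda$, and

$$\sigma_\lambda\le\hat\sigma_\lambda\le\sigma_\lambda+2\eta.\tag{7}$$

In particular, $\mathbb E^\lambda u_{\lambda,f,g}^2\le1$. Every weighted roll-in $(\pi,j,u)$ added to $\Psi$ consequently has $\mathbb E_\pi u^2\le1$.

Since $|\ell_f^h|\le2$, the residual estimates have error at most $2\eta$ in Step 1 and at most $2\eta\sqrt{N_h}$ in Step 3. Hence $Q_\star$ is never removed. The true residual means of a survivor are at most $4\eta$ and $4\eta\sqrt{N_h}$ in absolute value, respectively.

Let $f,g$ survive Step 1, and let $u'$ be any of the weights built from $\lambda$ in that step. Subtracting the residuals of $f$ and $g$ gives

$$\Big|\mathbb E^\lambda\big[u'(f^h-g^h)\big]-\mathbb E^\lambda\big[u'\,(v_f^{h+1}-v_g^{h+1})(z^{h+1})\big]\Big|\le8\eta.\tag{8}$$

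For $u'=u_{\lambda,f,g}$, the first expectation equals $\sigma_\lambda^2/\hat\sigma_\lambda$. This is at least $2\sigma_\lambda-\hat\sigma_\lambda\ge\hat\sigma_\lambda-4\eta$. Therefore

$$\mathbb E^\lambda\big[u_{\lambda,f,g}\,(v_f^{h+1}-v_g^{h+1})(z^{h+1})\big]\ge\hat\sigma_\lambda(f,g)-12\eta.\tag{9}$$

Inequalities (7)–(9) do not use Assumption 2.3.

### E.2. The Lists Are Short

**Lemma E.1.** *Whenever Step 3 is reached, $|\mathcal L_h|\le N_h$.*

**Proof.** At $h=H$, inequality (9) gives $\hat d\le12\eta\le s_H$ on $\mathcal G$, so the list has one member.

Let $h<H$, and put $w_f=\int v_f^{h+1}\,d\mu^{h+1}\in\mathbb R^k$. Define a seminorm by

$$\|w\|_\circ=\max_{\lambda,u'}\big|\langle\mathbb E^\lambda[u'\phi^h(z^h,a^h)],w\rangle\big|,$$

where $\lambda$ ranges over the active roll-ins and $u'$ over the weights built from $\lambda$. The second expectation in (8) equals $\langle\mathbb E^\lambda[u'\phi^h],w_f-w_g\rangle$. Since $u'\ge0$ and $\mathbb E^\lambda u'^2\le1$, the first lies in $[-\sigma_\lambda(g,f),\sigma_\lambda(f,g)]$. By (7)–(9), all $f,g\in\mathcal G$ satisfy

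$$\hat d(f,g)-12\eta\le\|w_f-w_g\|_\circ\le\hat d(f,g)+8\eta.$$

Step 2 did not end the round, so these vectors have diameter at most

$$\Delta_{h+1}+20\eta\le R:=36H\sqrt k\,\eta\sqrt{N_{h+1}}.$$

The vectors of distinct list members are more than $s_h-12\eta\ge s_h/2$ apart. By (3),

$$6R/s_h=\sqrt{N_{h+1}/m_h}=N_h^{1/k}.$$

Lemma B.2(b) completes the proof. □

### E.3. The Number of Rounds

Suppose that $f,g$ have survived all tests at step $l$ in the current round. Writing $a=\tilde\pi_f^l(z)$, define

$$\begin{aligned}b_{f,g}^l(z)&=v_f^l(z)-f^l(z,a)+\mathcal E^l(f,z,a)-\mathcal E^l(g,z,a)\\&=v_f^l(z)-g^l(z,a)-\mathbb E\big[(v_f^{l+1}-v_g^{l+1})(z^{l+1})\mid z,a\big].\end{aligned}\tag{10}$$

The second line shows that $|b_{f,g}^l|\le2$.

**Lemma E.2.** *Every $\lambda$ that belongs to $\Psi$ at the start of the round and is active at $l$ satisfies $|\lambda[b_{f,g}^l]|\le\tau_l$.*

**Proof.** Write $\lambda=(\pi,j,u)$, and let $\bar f\in\mathcal L_l$ be the list member chosen for $f$. Put $e(z)=\|(f^l-\bar f^l)(z,\cdot)\|_\infty$. The action $a$ is greedy for $\bar f$, so

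$$0\le v_f^l(z)-f^l(z,a)\le2e(z).$$

By (7), $\mathbb E^\lambda(f^l-\bar f^l)^2\le2s_l^2$. Apply Assumption 2.2 at each state with $\epsilon_0=s_l^2$ and average. Using (3) and $D=B^2dn^p$,

$$\mathbb E_\pi e(z^l)^2\le3ds_l^{2-2p}\le3\eta^2Dm_l^{1-p}=3\eta^2N_l.$$

By Cauchy–Schwarz, the term $v_f^l-f^l$ in the first line of (10) contributes at most $2\sqrt3\,\eta\sqrt{N_l}$. Both $f$ and $g$ passed the list test for $\lambda$ and $\bar f$, so each Bellman error contributes at most $4\eta\sqrt{N_l}$ in absolute value. The total is at most $12\eta\sqrt{N_l}=\tau_l$. □

**Lemma E.3.** *If a round adds $\lambda'=(\pi',j,u')$, then $\lambda'[b_{f,g}^l]>3\sqrt k\,\tau_l$ for some $l>j$ and some $f,g$ that survived step $l$ in that round.*

**Proof.** It suffices to find $f,g$ with $\sum_{l>j}\lambda'[b_{f,g}^l]>\Delta_{j+1}$.

Suppose that $\lambda'$ is added in Step 2, and take the pair $f,g$ found there. They have survived every step $l>j$. Since $g^l(z,a)\le v_g^l(z)$, equation (10) gives

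$$b_{f,g}^l(z)\ge(v_f^l-v_g^l)(z)-\mathbb E\big[(v_f^{l+1}-v_g^{l+1})(z^{l+1})\mid z,a\big].$$

The weight $u'$ is non-negative and is determined at step $j$. After that step, $\pi'$ follows $\tilde\pi_f$. Multiplying by $u'$ and telescoping, we obtain from (9)

$$\sum_{l>j}\lambda'[b_{f,g}^l]\ge\lambda'[v_f^{j+1}-v_g^{j+1}]>\Delta_{j+1}.$$

Suppose instead that $\lambda'$ is added in Step 4. Take the optimistic $f$ and $g=Q_\star$. Then $b_{f,g}^l(z)=v_f^l(z)-\mathbb E[r^l+v_f^{l+1}(z^{l+1})\mid z,a]$, so

$$\sum_l\lambda'[b_{f,g}^l]=\mathbb E\,v_f^1(z^1)-J(\tilde\pi_f)\ge\hat V-\hat J-2\eta>\Delta_1.\qquad\square$$

**Lemma E.4.** *At most $M-1$ rounds add a weighted roll-in.*

**Proof.** Charge each such round to a step $l$ supplied by Lemma E.3. No round is charged to $l=1$. Indeed, all roll-ins active there act identically on functions of $z^1$, and Lemma E.2 applies to the initial one.

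Fix $l\ge2$. List the rounds charged to $l$ in order, with their added roll-ins $\lambda_t=(\pi_t,j_t,u_t)$ and their functions $b_t$. Put

$$x_t=\mathbb E_{\pi_t}\big[u_t\,\phi^{l-1}(z^{l-1},a^{l-1})\big],\qquad y_t=\int b_t\,d\mu^l.$$

Since $j_s\le l-1$, the Markov property gives $\langle x_s,y_t\rangle=\lambda_s[b_t]$. This is at most $2$ in absolute value. Lemmas E.2 and E.3 give the other hypotheses of Lemma B.3, with $\tau=\tau_l\ge12/\sqrt T$. At most $k\log_3(k^2T)$ rounds are therefore charged to $l$. Summing over $l$ proves the claim. □

### E.4. Proofs of Theorems 5.1 and 5.3

**Proof of Theorem 5.1.** By Lemma E.4, there are at most $M$ rounds, and $|\Psi|\le M$.

For each step and active roll-in, Step 1 uses $8nL$ episodes. By Lemma E.1, Step 3 uses at most $4N_h\lceil n/N_h\rceil L\le8nL$. Step 4 uses $8nL$ episodes per round. The total is at most $24HM^2nL\le T$, so the algorithm returns in Step 4 within its budget.

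Because $Q_\star\in\mathcal G$, we have $J(\pi_\star)\le\hat V+\eta$. The stopping rule gives $J(\tilde\pi_f)\ge\hat V-\Delta_1-3\eta$. Thus

$$\mathsf{Reg}(\tilde\pi_f)\le\Delta_1+4\eta\le40H\sqrt{kN_1/n}.$$

Substituting $N_1\le(216^2H^2k\,dT^p)^\alpha$ and $n\ge T/(48HM^2L)$ proves the theorem. □

**Proof of Theorem 5.3.** For part 2, apply Theorem 4.1 with $p=0$. Since $\alpha\to H$ as $k\to\infty$, we can choose $k$ with $(d/6000)^\alpha\ge\frac12(d/6000)^H$. The bound on $|\mathcal F|$ does not depend on $k$, and $75\sqrt2<110$.

For part 1, let $\rho$ play optimal designs with $\epsilon_0=0$. Set $n=\lfloor T/(8H^2L)\rfloor$ and $\eta=n^{-1/2}$. The claim is trivial if $n=0$.

We construct $\hat\pi$ forward in time. Given its first $h-1$ steps, let $\pi=\hat\pi\circ_h\rho$. Starting from $\mathcal G=\mathcal F$, run the design test for the single roll-in $(\pi,0,1)$ at every step $l\ge h$. Choose any survivor $f$ and set $\hat\pi^h=\pi_f^h$. The whole procedure uses at most $8H^2nL\le T$ episodes. As before, we work on the event that all estimates are accurate, on which $Q_\star$ survives.

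Fix $h$, and define

$$e_l^2=\mathbb E_\pi\|(f^l-Q_\star^l)(z^l,\cdot)\|_\infty^2,\qquad e_{H+1}=0.$$

By (7), (9) and Cauchy–Schwarz, both $\sigma(f,Q_\star)$ and $\sigma(Q_\star,f)$ at step $l\ge h$ are at most $12\eta+e_{l+1}$. The design bound then gives

$$e_l\le\sqrt{2d}\,(12\eta+e_{l+1}),\qquad\text{so}\qquad e_h\le41\,\eta\,(2d)^{(H-h+1)/2}.$$

The state $z^h$ has the same law under $\pi$ and under the final policy $\hat\pi$. Since $\hat\pi^h$ is greedy for $f^h$,

$$\mathbb E_{\hat\pi}\big[\max_aQ_\star^h(z^h,a)-Q_\star^h(z^h,a^h)\big]\le2e_h.$$

By the Bellman equation, the left sides sum over $h$ to $\mathsf{Reg}(\hat\pi)$. Hence $\mathsf{Reg}(\hat\pi)\le300\,\eta\,(2d)^{H/2}$, and substituting $n$ completes the proof. □
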